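# A Sharp Threshold for the Local Evaluation of Tikhonov Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tikhonov layer of Tremblay, Ricaud and Bianchi propagates features with $R=(p(L)+Q)^{-1}Q$, where $p$ is a polynomial filter of degree $K$ and $Q$ is a diagonal matrix of node scores. When $p$ is linear, the output at a node can be estimated from short random walks. We determine the filters for which local estimation remains possible, in the worst case over graphs, scores and bounded features. The answer depends on one number: the joint spectral radius $\varrho$ of two $K\times K$ companion matrices built from $p$.

If $\varrho<1$, a random-walk estimator computes a degree-normalized output to error $\delta$ with $O_p(\delta^{-2})$ queries on every graph. For small $\delta$, the number of features it reads is optimal up to an absolute constant. If $\varrho=1$, polylogarithmically many queries give constant error on unweighted graphs. If $\varrho>1$, every algorithm must read $n^{\Omega(1)}$ features on some regular graphs of bounded degree with $n$ nodes. On such graphs, bounded features can also overwrite a node whose score is polynomially large.

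We obtain an exact formula for the worst-case total influence of distant nodes, and we locate the threshold for standard filters. It lies at $\epsilon=\sqrt2-1$ for $\lambda^2+\epsilon$, and at $\tau=\cot(\pi/2K)-1$ for $(\lambda+\tau)^K$ with $K\ge6$.

## 1 Introduction

A graph neural network layer that solves a linear system can use information from the whole graph. Let $\mathcal G$ be a graph with $n$ nodes, adjacency matrix $A$, degree matrix $D$ and normalized Laplacian $L$. The Tikhonov layer [1] maps a feature vector $x$ to $Rx$, where

$$R=(p(L)+Q)^{-1}Q,\qquad Q=\operatorname{diag}(q_1,\dots,q_n).$$

The scores $q_i$ are positive, and the filter $p$ is positive on $[0,2]$. Both are learned, and they are meant to explain the prediction. In particular, a large $q_i$ should mean that node $i$ keeps its own feature.

**Research questions.** Three points of [1] leave open what happens on large graphs.

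1. Each entry $R_{ij}$ decays exponentially with distance [1, Prop. 3.5], but there can be exponentially many nodes at a given distance. Does their *total* influence decay?
2. Feature preservation is guaranteed in the form $|(Rx)_i-x_i|\le p_{\max}\|x\|_2/q_i$ [1, Prop. 3.2]. For features of unit size, this is informative only when $q_i\gg p_{\max}\sqrt n$. Can the dependence on $n$ be removed?
3. The conclusion of [1] proposes random walks to reduce the cost of the layer, and notes that they are available only for $p(L)=L$. To which filters can they be extended?

**Proposed contribution.** We show that one threshold governs all three questions. To each filter we attach a number $\varrho$, its *walk radius*, which depends on neither the graph nor the scores. The worst-case behavior for $\|x\|_\infty\le1$ is as follows.

| | $\varrho<1$ | $\varrho=1$ | $\varrho>1$ |
|---|---|---|---|
| Total influence from distance $\ge r$ | $\varrho^{r+o(r)}$ | at least $1$ | unbounded |
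| Queries for one output, at constant error | $O_p(1)$ | $\operatorname{polylog}n$ (unweighted graphs) | $n^{\Omega(1)}$ |

The upper bounds concern the degree-normalized operator $\tilde R=D^{-1/2}RD^{1/2}$. The lower bounds use regular unweighted graphs, on which $\tilde R=R$.

The main observation is that, for $\varrho<1$, the layer is an average of one-dimensional recurrences, each run along a random walk. Trees of large degree force the walk through any prescribed sequence of scores, so they are the worst graphs.

**Additional properties.** Below the threshold, feature preservation holds uniformly in $n$. Above it, features in $\{-1,1\}$ can move a node of score $n^c$ by $n^c$, for some $c>0$. Ordinary filters lie on both sides. The filters $(\lambda^2+0.5)/5$ and $(\lambda^2+0.4)/5$ are both increasing, and both belong to the Bernstein parametrization of [1]. The first is below the threshold and the second is above it.

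## 2 Related works

**Random walks and Tikhonov regularization.** Estimating a Neumann series by random walks goes back to von Neumann and Ulam [2]. Pilavcı et al. [3] give unbiased spanning-forest estimators for the first-order Tikhonov problem with node-wise scores. Graph random features [4] handle power series in a single matrix by weighting walks according to their length. With node-wise scores, $R$ is generally not a function of $L$. Our weights are instead ordered matrix products that depend on the scores met along the walk.

**Sublinear solvers.** The closest work is that of Andoni, Krauthgamer and Pogrow [5]. They estimate one coordinate of a well-conditioned symmetric diagonally dominant system in polylogarithmic time. They also construct, from a signed expander, a sparse and well-conditioned positive definite system that needs polynomially many queries. We borrow their reduction from detecting a biased coin. Kwok, Wei and Yang [6] extend the algorithms to asymmetric diagonally dominant systems. For Tikhonov layers we find the exact boundary between the two behaviors, and it lies beyond diagonal dominance.

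**Stability of switched systems.** The joint spectral radius was introduced by Rota and Strang [7]. We use theorems on it by Berger and Wang [8] and by Bell [9]. The recurrence along a walk is a linear system with a time-varying feedback gain, a classical object of control theory [10]. Proposition 4.1(i) is a form of Tsypkin's stability criterion [11], and Proposition 4.2(iii) follows the idea of an example of Kozyakin [12]. The role of trees resembles their role in Weitz's threshold for the hard-core model [13].

## 3 Methodology

Graphs are finite and undirected, with positive edge weights and no isolated nodes. We write $d(i,j)$ for the hop distance. A *filter* is a real polynomial of degree $K\ge1$ that is positive on $[0,2]$. We omit the constraint $p<1$ of [1], since rescaling $p$ and $Q$ together does not change $R$. The matrix norm $\|\cdot\|_\infty$ is the largest absolute row sum, and $C$ denotes constants that depend only on $p$.

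Let $T=D^{-1}A$ be the transition matrix of the random walk, and write

$$a(\omega)=p(1-\omega)=a_0\Big(1-\sum_{k=1}^K b_k\omega^k\Big),\qquad \theta_i=\frac{a_0}{a_0+q_i}\in(0,1).$$

Then $\tilde R=(a(T)+Q)^{-1}Q$. For $\theta\in[0,1]$, define

$$B_\theta=\begin{pmatrix}\theta b_1&\cdots&\theta b_{K-1}&\theta b_K\\ 1&&&0\\ &\ddots&&\vdots\\ &&1&0\end{pmatrix}.$$

The matrix $B_0$ corresponds to an infinite score, and $B_1$ to a zero score.

### 3.1 Theoretical properties

All proofs are in Appendix A.

**Definition 3.1 (Walk radius and path gains).** For a sequence $\theta\in[0,1]^{\mathbb N}$, let

$$w_t(\theta)=(1-\theta_t)\,e_1^\top B_{\theta_0}\cdots B_{\theta_{t-1}}e_1,\qquad m_t=\max_\theta\|B_{\theta_0}\cdots B_{\theta_{t-1}}\|_\infty .$$

The *walk radius* and the *path gains* of $p$ are

$$\varrho=\lim_{t\to\infty}m_t^{1/t},\qquad \Lambda_r=\sup_\theta\sum_{t\ge r}|w_t(\theta)|\quad(r=0,1,2,\dots).$$

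Since $B_\theta$ is affine in $\theta$, the maximum defining $m_t$ is attained on $\{0,1\}^t$. Thus $\varrho$ is the joint spectral radius of $\{B_0,B_1\}$.

**Proposition 3.1 (Walk representation).** *Let $X_0=i,X_1,\dots$ be the random walk on $\mathcal G$, and let $W_t=w_t(\theta_{X_0},\theta_{X_1},\dots)$. If $\varrho<1$, then*

$$(\tilde Rx)_i=\mathbb E\sum_{t\ge0}W_t\,x_{X_t}.$$

For $p(\lambda)=\lambda+\epsilon$, the $W_t$ are the usual absorption probabilities. For higher degrees they can have either sign. The next result shows that, in the worst case, nothing is lost by taking their absolute values.

**Proposition 3.2 (Exact worst-case influence).** *For every filter and every $r\ge0$,*

$$\sup_{\mathcal G,\,Q,\,i}\ \sum_{j:\,d(i,j)\ge r}|\tilde R_{ij}|=\Lambda_r .$$

*The supremum is the same over regular unweighted graphs. Moreover:*

*(i) if $\varrho<1$, then $\varrho^{r+K-1}\le\Lambda_r\le C(1+r)^{K-1}\varrho^r$;*

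*(ii) if $\varrho=1$, then $\Lambda_r\ge1$;*

*(iii) if $\varrho>1$, then $\Lambda_r=\infty$.*

So total influence decays, uniformly over graphs and scores, exactly when $\varrho<1$. The graphs approaching this supremum have growing degree. Above the threshold, a fixed degree already gives polynomial growth.

**Proposition 3.3 (Amplification at bounded degree).** *Suppose $\varrho>1$. There are an integer $\Delta$, a number $c>0$ and a finite set of positive scores with the following property. For arbitrarily large $n$, some $\Delta$-regular unweighted graph on $n$ nodes, with scores from that set, has $\|R\|_\infty\ge n^c$.*

In these examples the condition number in [1, Prop. 3.5] stays bounded. Every entry therefore obeys a fixed exponential decay bound, while the absolute row sums diverge.

**Proposition 3.4 (Feature preservation on large graphs).**

*(i) If $\varrho<1$, then $|(\tilde Rx)_i-x_i|\le C\|x\|_\infty/q_i$ for all graphs, scores, features and nodes.*

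*(ii) If $\varrho>1$, there are $\Delta$ and $c>0$ such that arbitrarily large $\Delta$-regular unweighted graphs admit scores, features $x\in\{-1,1\}^n$ and a node $i$ with $q_i\ge n^c$ and $|(Rx)_i-x_i|\ge n^c$.*

We now turn to computation. A *local algorithm* for $p$ is given $n$, a node $i$ and an accuracy $\delta\in(0,\frac12]$. One query returns a score $q_j$, a feature $x_j$, or a random-walk step from a node $j$. Whenever $\|x\|_\infty\le1$, the algorithm must return $(\tilde Rx)_i$ within $\delta$ with probability at least $3/4$. Queries are counted in expectation.

**Proposition 3.5 (Threshold for local evaluation).**

*(i) If $\varrho<1$, there is a local algorithm making $O_p(\delta^{-2})$ queries, of which at most $2+16\Lambda_1^2/\delta^2$ are feature queries. For $\delta\le\Lambda_1/8$, every local algorithm makes at least $\Lambda_1^2/(288\delta^2)$ feature queries on some regular unweighted graph.*

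*(ii) If $\varrho=1$, then $O_p\big(\delta^{-2}\log^{2K+1}(n/\delta)\big)$ queries suffice on simple unweighted graphs. No local algorithm can confine its feature queries to a distance from $i$ that is independent of $n$.*

*(iii) If $\varrho>1$, there are $\Delta$ and $c>0$ such that every local algorithm makes at least $n^c$ feature queries on some arbitrarily large $\Delta$-regular unweighted graphs. This holds even if the permitted error is $\max\{1,\frac12\|Rx\|_\infty\}$.*

*The lower bounds hold even when the graph and all scores are known in advance.*

Part (iii) applies to any way of designing the walks. Suppose an unbiased estimator of one output has variance at most $v>0$ and reads $N$ features on average. Averaging $\lceil4v\rceil$ copies shows that $N\lceil4v\rceil\ge n^c$ on these graphs.

### 3.2 Practical implementation details

**The estimator.** Suppose $\varrho<1$, and choose $s\in(\varrho,1)$.

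1. Draw a length $\ell$ with $\mathbb P(\ell\ge t)=s^t$, and run the walk from $i$ for $\ell$ steps.
2. Compute $W_1,\dots,W_\ell$ and $Y=\sum_{t=1}^{\ell}s^{-t}|W_t|$. Updating the row vector $e_1^\top B_{\theta_{X_0}}\cdots B_{\theta_{X_{t-1}}}$ takes $O(K)$ operations per step.
3. Draw $t\in\{1,\dots,\ell\}$ with probability $s^{-t}|W_t|/Y$. Return $(1-\theta_i)x_i+Y\operatorname{sign}(W_t)\,x_{X_t}$, omitting the second term if $Y=0$.

This estimator is unbiased and bounded by $\|x\|_\infty\sum_t s^{-t}m_t$. If a neighbor can be sampled in constant time, it gives all $n$ outputs in expected time $O_p(n/\delta^2)$, each with mean squared error at most $\delta^2\|x\|_\infty^2$. The cost does not depend on the number of edges or on the smallest score.

**Enforcing $\varrho<1$.** Take free real parameters $h_0,\dots,h_K$ and $\epsilon>0$, and set

$$a(\omega)=\epsilon+\sum_j h_j^2+2\sum_{k\ge1}\Big(\sum_j h_jh_{j+k}\Big)\omega^k .$$

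On the unit circle, $\operatorname{Re}a(\omega)=\epsilon+|\sum_jh_j\omega^j|^2$. Hence $\operatorname{Re}a\ge\epsilon$ on the closed disc. The polynomial $p(\lambda)=a(1-\lambda)$ is then positive on $[0,2]$, and it has $\varrho<1$ by Proposition 4.1 below.

## 4 Thresholds of standard filters

Linear filters always have $\varrho=|b_1|<1$. For higher degrees, two general bounds are available.

**Proposition 4.1 (Tests in the complex plane).**

*(i) If $\operatorname{Re}p>0$ on the disc $|\lambda-1|\le r$, then $\varrho\le1/r$. In particular, $\varrho<1$ if this holds for $r=1$.*

*(ii) If $p(\lambda)\in(-\infty,0]$ for some complex $\lambda$, then $\varrho\ge1/|\lambda-1|$.*

### 4.1 Quadratic filters

**Proposition 4.2 (Degree two).** *Write $a(\omega)=a_0(1-\alpha\omega)(1-\beta\omega)$ and $\sigma_k=\big|\alpha\beta\sum_{j=0}^{k-1}\alpha^j\beta^{k-1-j}\big|$. Then*

$$\varrho=\max\Big\{|\alpha|,\ |\beta|,\ \sup_{k\ge1}\sigma_k^{1/(k+1)}\Big\}.$$

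*(i) For $p=\lambda^2+\epsilon$ with $\epsilon>0$, the radius is below, equal to or above $1$ according as $\epsilon$ is above, equal to or below $\sqrt2-1$.*

*(ii) Let $h>0$. The filter $(\lambda+\epsilon)(1+h\lambda)$ has $\varrho<1$ for every $\epsilon>0$ if and only if $h\le1$.*

*(iii) The set of quadratic filters with $\varrho\le1$ is not semialgebraic.*

The threshold in (i) is caused by the node-wise scores. With a constant score, only powers of one matrix $B_\theta$ occur, and its eigenvalues have modulus $\sqrt{\theta/(1+\epsilon)}<1$. The estimator then works for every $\epsilon>0$. The bad pattern puts a large score on every third level of a tree and small scores elsewhere. Part (iii) shows that no finite combination of polynomial inequalities in the coefficients of $p$ can replace the condition on $\varrho$.

### 4.2 Matérn filters

**Proposition 4.3 (Powers of a linear filter).** *For $p=(\lambda+\tau)^K$ with $\tau>0$ and $K\ge2$, one has $\varrho=\gamma_K/(1+\tau)$, where $\gamma_K$ depends only on $K$ and*

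$$\cot\frac{\pi}{2K}\le\gamma_K\le\frac1{\sin(\pi/2K)}.$$

*Moreover, $\gamma_2=4^{1/5}$, and $\gamma_K=\cot(\pi/2K)$ for every $K\ge6$.*

For the approximations $(1+h\lambda/K)^K$ of the diffusion penalty $e^{h\lambda}$, the critical value of $h$ therefore tends to $\pi/2$. The proof amounts to showing that, among words on $K\ge6$ letters, the alternating pattern of strict ascents and weak descents has the largest growth rate. The analogous fact for permutations is due to Niven [14] and de Bruijn [15].

The table compares the exact threshold with the condition $\sum_k|b_k|<1$, which makes $a(T)+Q$ diagonally dominant on every graph.

| Filter | $\varrho<1$ | $\sum_k\lvert b_k\rvert<1$ |
|---|---|---|
| $\lambda^2+\epsilon$ | $\epsilon>\sqrt2-1$ | $\epsilon>2$ |
| $(\lambda+\epsilon)(1+\lambda)$ | $\epsilon>0$ | $\epsilon>2$ |
| $(\lambda+\tau)^2$ | $\tau>4^{1/5}-1$ | $\tau>\sqrt2$ |
| $(\lambda+\tau)^K$, $K\ge6$ | $1+\tau>\cot(\pi/2K)$ | $1+\tau>(2^{1/K}-1)^{-1}$ |

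## 5 Concluding remarks

Below the threshold, the decay and feature-preservation guarantees of [1] have sup-norm versions that are independent of graph size, and random walks evaluate the layer. Above it, all three fail on graphs of bounded degree.

These are worst-case statements, and we do not show that training produces the bad score patterns. The query lower bound concerns one output, so it does not exclude fast solvers that process the whole graph. The degree $\Delta$ in the examples depends on the filter. The threshold for a prescribed maximum degree remains open, and we have only bracketed $\gamma_3$, $\gamma_4$ and $\gamma_5$.

## A Proofs

Write $M=p(L)+Q$, so that $M\succeq Q\succ0$, and let $\operatorname{spr}$ denote the spectral radius. Since $b_K\ne0$, we have $\varrho\ge\operatorname{spr}(B_1)>0$. We use three known facts.

- **(F1)** By submultiplicativity, $m_t\ge\varrho^t$ for all $t$.
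- **(F2)** The radius $\varrho$ is the supremum of $\operatorname{spr}(\Pi)^{1/t}$ over all $t\ge1$ and all products $\Pi$ of $t$ factors from $\{B_0,B_1\}$ [8].
- **(F3)** If a finite set of $K\times K$ matrices has joint spectral radius $1$, its products of length $t$ have norm $O(t^{K-1})$ [9]. After rescaling, this gives $m_t\le C(1+t)^{K-1}\varrho^t$.

**Lemma A.1.** *For all $t\ge0$, one has $|w_t(\theta)|\le m_t$ and $m_{t+K-1}\le\sup_\theta\sum_{s=t}^{t+2K-2}|w_s(\theta)|$.*

*Proof.* The first bound is immediate. For the second, note that $e_{k+1}^\top B_\theta=e_k^\top$. Each row of a product of length $t+K-1$ is therefore the first row of a product $\Pi$ of some length $t'\in[t,t+K-1]$. Extend the sequence defining $\Pi$ by zeros. Since $B_0^ke_1=e_{k+1}$ for $k<K$, the entries of that row are $w_{t'},\dots,w_{t'+K-1}$. ∎

**Lemma A.2.** *(i) For complex $\zeta$ with $|\zeta|<1/\varrho$, the matrix $a(\zeta T)+Q$ is invertible, and*

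$$\phi(\zeta):=\big[(a(\zeta T)+Q)^{-1}Qx\big]_i=\sum_{t\ge0}\zeta^t\,\mathbb E[W_tx_{X_t}].$$

*(ii) Let $S$ be the nilpotent shift on $\{0,\dots,H\}$, with $S_{t,t+1}=1$, and let $Q=\operatorname{diag}(q_0,\dots,q_H)$. For every $\zeta$, the $(0,t)$ entry of $(a(\zeta S)+Q)^{-1}Q$ is $\zeta^tw_t(\theta)$.*

*Proof.* (i) Let $z$ be any solution of $(a(\zeta T)+Q)z=Qx$. Dividing row $j$ by $a_0+q_j$ gives

$$z_j=(1-\theta_j)x_j+\theta_j\sum_{k=1}^Kb_k[(\zeta T)^kz]_j .$$

Let $v_j\in\mathbb C^K$ have entries $[(\zeta T)^kz]_j$ for $k=0,\dots,K-1$. Then

$$v_j=(1-\theta_j)x_je_1+\zeta B_{\theta_j}\sum_lT_{jl}v_l .\tag{1}$$

Iterate (1) $H$ times from $i$ and take the first coordinate. This yields the first $H$ terms of the series, with a remainder of modulus at most $|\zeta|^Hm_H\max_j\|v_j\|_\infty$. The remainder tends to zero. The case $x=0$ shows that the matrix is injective, and (i) follows.

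(ii) The matrix is triangular with positive diagonal, so it is invertible. Equation (1) holds with $S$ in place of $T$, and the iteration terminates. ∎

*Proof of Proposition 3.1.* Take $\zeta=1$ in Lemma A.2(i). The sum and the expectation commute because $\sum_tm_t<\infty$. ∎

All our examples use the following graphs. For $\Delta\ge3$ and $H\ge1$, take the ball of radius $H$ around a node $o$ of the $\Delta$-regular tree. Split its $\Delta(\Delta-1)^{H-1}$ leaves into groups of size $\Delta$, and make each group a clique. The resulting graph $\mathcal G_{\Delta,H}$ is simple and $\Delta$-regular, and it has at most $\Delta^{H+1}$ nodes.

A vector is *radial* if it depends only on the depth $t=d(o,j)$. With $\eta=1/\Delta$, the matrix $T$ acts on radial vectors by

$$(Tf)_t=\begin{cases}f_1,&t=0,\\ \eta f_{t-1}+(1-\eta)f_{t+1},&0<t<H,\\ \eta f_{H-1}+(1-\eta)f_H,&t=H.\end{cases}\tag{2}$$

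**Lemma A.3.** *Fix $H$ and radial scores $q_0,\dots,q_H>0$. As $\Delta\to\infty$,*

$$\sum_{d(o,j)=t}R_{oj}\to w_t(\theta)\quad(t<H),\qquad \sum_{j\ne o}R_{oj}^2\to0 .$$

*Proof.* Let $T_\eta$ be the matrix of (2). The sum over depth $t$ is the $(0,t)$ entry of $(a(T_\eta)+Q)^{-1}Q$. The matrix $a(T_0)+Q$ is upper triangular, with diagonal entries $a_0+q_t$ for $t<H$ and $p(0)+q_H$. It is thus invertible, so all $H+1$ sums converge. The leading $H\times H$ block of $T_0$ is a nilpotent shift, and Lemma A.2(ii) identifies the limits for $t<H$.

By symmetry of $M$, we have $R_{oj}=q_j(M^{-1}e_o)_j$, which is radial in $j$. Each depth $t\ge1$ has at least $\Delta$ nodes and a bounded sum. Its sum of squares is therefore $O(1/\Delta)$. ∎

*Proof of Proposition 3.2.* Lemma A.1 and (F1) give $\Lambda_r\ge\varrho^{r+K-1}$. This proves (ii) and the lower bound in (i). It also proves (iii), because $\Lambda_r$ is nonincreasing in $r$. The upper bound in (i) follows from $\Lambda_r\le\sum_{t\ge r}m_t$ and (F3).

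*The supremum is at most $\Lambda_r$.* By (iii) we may assume $\varrho\le1$. Set $x_j=\operatorname{sign}\tilde R_{ij}$ if $d(i,j)\ge r$, and $x_j=0$ otherwise. Then $x_{X_t}=0$ for $t<r$, so Lemma A.2(i) gives $|\phi(\zeta)|\le\Lambda_r$ for $0<\zeta<1$. The matrix $a(T)+Q$ is similar to $M$, so $\phi$ is continuous at $1$. Let $\zeta\to1$.

*The supremum is at least $\Lambda_r$.* By continuity, $\Lambda_r$ is the supremum of the finite sums $\sum_{r\le t<H}|w_t(\theta)|$ with all $\theta_t\in(0,1)$. Apply Lemma A.3 with $q_t=a_0(1-\theta_t)/\theta_t$. ∎

*Proof of Proposition 3.3.* We construct a solution of the homogeneous equation that is exponentially small at the leaves.

*Step 1: a solution on the directed line.* By (F2), some product $\Pi=B_{\theta_0}\cdots B_{\theta_{P-1}}$ has an eigenvalue $\mu$ with $|\mu|>1$. By continuity we may take every $\theta_t\in(0,1)$. Extend the sequence periodically, and let $q_t=a_0(1-\theta_t)/\theta_t$.

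An eigenvector of $\Pi$ gives a nonzero sequence $(v_t)_{t\in\mathbb Z}$ with $v_t=B_{\theta_t}v_{t+1}$ and $v_{t+P}=v_t/\mu$. Its first coordinates $z_t$ satisfy $v_t=(z_t,\dots,z_{t+K-1})^\top$ and $z_t=\theta_t\sum_kb_kz_{t+k}$. Choose $\zeta_0$ with $\zeta_0^P=1/\mu$. Then $\zeta_0^{-t}z_t$ is periodic and not identically zero, so

$$\det\big(a(\zeta_0J)+Q_P\big)=0,\qquad 0<|\zeta_0|<1 .$$

Here $(Jy)_t=y_{t+1}$ is the cyclic shift on $\mathbb C^P$, and $Q_P=\operatorname{diag}(q_0,\dots,q_{P-1})$.

*Step 2: allowing backward steps.* Let

$$F_\eta(\zeta)=\det\Big(a\big((1-\eta)\zeta J+\eta\zeta^{-1}J^{-1}\big)+Q_P\Big).$$

As $\eta\to0$, these functions converge locally uniformly on $\mathbb C\setminus\{0\}$ to the polynomial $F_0$. This polynomial vanishes at $\zeta_0$ and is positive at $0$. By Hurwitz's theorem, $F_\eta$ has a zero tending to $\zeta_0$. We can therefore fix $\Delta$ so large that $F_{1/\Delta}$ has a zero $\zeta$ with

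$$(\Delta-1)^{-1/2}<|\zeta|<1 .$$

Take a nonzero vector $y$ in the corresponding kernel, and put $f_t=\zeta^ty_{t\bmod P}$.

*Step 3: the finite graph.* For $H\ge2K$, give $\mathcal G_{\Delta,H}$ the radial scores $q_t$, and regard $f$ as a radial vector. By (2), $Mf$ vanishes at depths $K,\dots,H-K$. Write $Mf=u+u'$, where $u$ is supported at depths less than $K$ and $u'$ at depths greater than $H-K$. The vector $u$ does not depend on $H$, and $\|u'\|_\infty\le C|\zeta|^H$. We have

$$f=M^{-1}u+RQ^{-1}u',\qquad \|M^{-1}u\|_2\le C_0:=\|u\|_2/\min_tq_t .$$

Since $|\zeta|>(\Delta-1)^{-1/2}$, we can fix a depth $t$, independent of $H$, with $|f_t|>2C_0(\Delta-1)^{-t/2}$. For $H\ge t$ there are at least $(\Delta-1)^t$ nodes at this depth. One of them, say $i$, has $|(M^{-1}u)_i|\le|f_t|/2$. Hence

$$|f_t|/2\le|(RQ^{-1}u')_i|\le C|\zeta|^H\|R\|_\infty .$$

Since $n\le\Delta^{H+1}$, the claim holds for all large $H$ with any $c<\log(1/|\zeta|)/\log\Delta$. ∎

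*Proof of Proposition 3.4.* (i) For $z=\tilde Rx$ we have $Q(x-z)=a(T)z$. Now use $\|a(T)\|_\infty\le a_0(1+\sum_k|b_k|)$ and $\|z\|_\infty\le\Lambda_0\|x\|_\infty$.

(ii) Proposition 3.3 provides $c_0>0$, a vector $x\in\{-1,1\}^n$ and a node $i$ with $z_i=(Rx)_i\ge n^{c_0}$. Raise the score $q_i$ to $q'=n^{c_0/3}$. The new output satisfies $z'=z-(q'-q_i)(z_i'-x_i)M^{-1}e_i$. Since $0<(M^{-1})_{ii}\le1/q_i$,

$$|z_i'-x_i|=\frac{|z_i-x_i|}{1+(q'-q_i)(M^{-1})_{ii}}\ge\frac{q_i}{q'}\,(n^{c_0}-1)\ge n^{c_0/3}$$

for large $n$. ∎

**Lemma A.4 (Biased coins).** *Let $0<\beta\le\frac12$, and let $\mathbb P_+$ and $\mathbb P_-$ be product laws for $x$. Suppose that each coordinate either has the same law under both, or takes values $\pm1$ with opposite means of modulus $\beta$. An algorithm that identifies each law with probability at least $2/3$ makes at least $1/(18\beta^2)$ feature queries in expectation under $\mathbb P_+$.*

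*Proof.* Each newly queried coordinate contributes at most $\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2$ to the relative entropy of the two transcripts. Their total variation distance is at least $1/3$. By Pinsker's inequality, their relative entropy is at least $2/9$. The chain rule gives the bound. ∎

*Proof of Proposition 3.5.*

*(i) Upper bound.* By dominated convergence, we can choose $s\in(\varrho,1)$ with $\sum_{t\ge1}(s^{-t}-1)m_t\le\Lambda_1$. In the estimator of Section 3.2 we then have $Y\le2\Lambda_1$. The estimator is unbiased by Proposition 3.1, and its variance is at most $4\Lambda_1^2$. Average $\lceil16\Lambda_1^2/\delta^2\rceil$ copies and apply Chebyshev's inequality. Each copy has expected length $O_p(1)$ and reads at most one feature besides $x_i$.

*(i) Lower bound.* By Lemma A.3, some $\mathcal G_{\Delta,H}$ with radial scores has

$$G:=\sum_{j\ne o}|R_{oj}|\ge\Lambda_1/2,\qquad \sum_{j\ne o}R_{oj}^2\le\delta^2/12 .$$

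Put $\beta=2\delta/G\le\frac12$. Under $\mathbb P_\pm$, let $x_o=0$, and let the other $x_j$ be independent signs with means $\pm\beta\operatorname{sign}R_{oj}$. Then $(Rx)_o$ has mean $\pm2\delta$ and variance at most $\delta^2/12$. So $\pm(Rx)_o>\delta$ with probability at least $11/12$. The sign of the algorithm's answer therefore identifies the law with probability at least $2/3$. Lemma A.4 gives at least $G^2/(72\delta^2)\ge\Lambda_1^2/(288\delta^2)$ queries.

*(ii)* We apply Euler summation to the series of Lemma A.2(i). Choose $r_0>0$, depending only on $p$, such that

$$\operatorname{Re}a(\zeta\omega)\ge\tfrac12\min_{[0,2]}p\qquad\text{for }|\zeta-1|\le r_0,\ \omega\in[-1,1].$$

For such $\zeta$, the Hermitian part of $E=a(\zeta(I-L))$ has the same lower bound. Hence $(E+Q)^{-1}Q=I-(E+Q)^{-1}E$ has spectral norm at most $C$, whatever the scores. Conjugating by $D^{1/2}$ gives

$$|\phi(\zeta)|\le C\|D^{1/2}x\|_2/\sqrt{D_{ii}}\le Cn .$$

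For $|\zeta|<1$ we also have $|\phi(\zeta)|\le\sum_tm_t|\zeta|^t$. Thus $\phi$ is analytic on $\Omega=\{|\zeta|<1\}\cup\{|\zeta-1|<r_0\}$. On each compact subset of $\Omega$ it is $O(n)$, uniformly over inputs.

The map $u\mapsto u/(2-u)$ fixes $1$ and sends the rest of the closed unit disc into the open unit disc. So there is $r_1>1$, depending only on $p$, such that $\psi(u)=\phi(u/(2-u))$ is analytic and bounded by $Cn$ for $|u|\le r_1$. By Cauchy's estimates, its Taylor polynomial of degree $H$ approximates $\psi(1)=(\tilde Rx)_i$ within $Cnr_1^{-H}$. This is at most $\delta/2$ for some $H=O_p(\log(n/\delta))$.

Since $u/(2-u)=\sum_{k\ge1}2^{-k}u^k$, the value of that polynomial at $1$ is

$$\mathbb E\sum_{t=0}^H\chi_tW_tx_{X_t},$$

where $\chi_t$ is the probability of at least $t$ heads in $H$ fair tosses. By (F3), the sum inside the expectation has modulus at most $CH^K$. Averaging it over $O_p(H^{2K}/\delta^2)$ walks of length $H$ proves the upper bound.

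For the second claim, fix $r$. Proposition 3.2(ii) gives an input with $(Rx)_i>\delta$ for which $x$ vanishes at distances less than $r$ from $i$. An algorithm confined to those nodes cannot distinguish $x$ from $-x$.

*(iii)* Take the graphs of Proposition 3.3, and let row $i$ attain $G=\|R\|_\infty\ge n^{c_0}$. Every row of $R$ has Euclidean norm at most $\|R\|_2\le\nu:=q_{\max}/q_{\min}$, which is independent of $n$. Put $h=2\nu\sqrt{\log n}$ and $\beta=4h/G$, so that $\beta\le\frac12$ for large $n$.

Under $\mathbb P_\pm$, let the $x_j$ be independent signs with means $\pm\beta\operatorname{sign}R_{ij}$. Then $(Rx)_i$ has mean $\pm4h$, and every coordinate of $Rx$ has mean of modulus at most $4h$. By Hoeffding's inequality and a union bound, all coordinates lie within $h$ of their means with probability at least $1-2/n$. On this event,

$$\pm(Rx)_i\ge3h,\qquad \max\{1,\tfrac12\|Rx\|_\infty\}\le\tfrac52h .$$

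For large $n$, the sign of the answer identifies the law with probability at least $2/3$. Lemma A.4 then gives at least $G^2/(288h^2)\ge n^{c_0}$ queries. ∎

*Proof of Proposition 4.1.* (i) Suppose $\operatorname{Re}a\ge c_0>0$ on $|\omega|\le r$. The matrix $a(rS)$ of Lemma A.2(ii) is a finite section of the Toeplitz operator with symbol $a(re^{i\varphi})$. Its Hermitian part is therefore at least $c_0I$, and its spectral norm is at most $c_1=\max_{|\omega|=r}|a(\omega)|$. Thus

$$\|(a(rS)+Q)^{-1}Q\|_2=\|I-(a(rS)+Q)^{-1}a(rS)\|_2\le1+c_1/c_0 .$$

It follows that $|w_t(\theta)|\le(1+c_1/c_0)r^{-t}$, first for $\theta_t\in(0,1)$ and then for all $\theta$ by continuity. Lemma A.1 gives $\varrho\le1/r$. If the hypothesis holds for $r=1$, it also holds for some $r>1$.

(ii) Put $\omega=1-\lambda\ne0$ and $\theta=a_0/(a_0-p(\lambda))\in(0,1]$. Then $\theta\sum_kb_k\omega^k=1$. So $(1,\omega,\dots,\omega^{K-1})^\top$ is an eigenvector of $B_\theta$ with eigenvalue $1/\omega$. ∎

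*Proof of Proposition 4.2.* Here $B_0=e_2e_1^\top$, and $B_1$ has eigenvalues $\alpha$ and $\beta$. Induction gives $e_1^\top B_1^{k-1}e_1=\sum_{j<k}\alpha^j\beta^{k-1-j}$. Since $B_1e_2=-\alpha\beta e_1$, we get $|e_1^\top B_1^ke_2|=\sigma_k$, with $\sigma_0=0$.

A product containing $B_0$ can be rotated cyclically into the form $B_1^{k_1}B_0\cdots B_1^{k_s}B_0$. It has spectral radius $\prod_j\sigma_{k_j}$ and length $\sum_j(k_j+1)$. The formula now follows from (F2).

(i) Put $y=1/(1+\epsilon)$. Then $\alpha,\beta=y\pm i\sqrt{y-y^2}$, which have modulus $\sqrt y$. Hence

$$\sigma_1=y,\qquad\sigma_2=2y^2,\qquad\sigma_k\le y^{(k+1)/2}/\sqrt{1-y}.$$

If $y>2^{-1/2}$, then $\sigma_2>1$. If $y\le2^{-1/2}$, then $\sigma_k^{1/(k+1)}\le(y^4/(1-y))^{1/8}<1$ for all $k\ge3$. So $\varrho-1$ has the sign of $2y^2-1$.

(ii) Here $\alpha=1/(1+\epsilon)$ and $\beta=h/(1+h)$. If $h\le1$, then $\sigma_k\le\alpha\beta/(1-\beta)=\alpha h<1$ for all $k$. Also $\sigma_k^{1/(k+1)}\to\max\{\alpha,\beta\}<1$, so $\varrho<1$. If $h>1$, choose $k$ with $h(1-\beta^k)>1$. This number is the limit of $\sigma_k$ as $\epsilon\to0$.

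(iii) Consider the segment of filters $a(\omega)=1-2\omega\cos\varphi+\omega^2$ with $0<\varphi<\pi/2$. For these, $\varrho\le1$ holds exactly when $|\sin k\varphi|\le\sin\varphi$ for every $k$. This is true for $\varphi=\pi j/(2j+1)$ with $j\ge1$, and false whenever $\varphi/\pi$ is irrational. The set therefore meets the segment in a countably infinite set. A semialgebraic subset of a line is a finite union of points and intervals, so the set is not semialgebraic. ∎

*Proof of Proposition 4.3.* Put $\alpha=1/(1+\tau)$, so that $a(\omega)=a_0(1-\alpha\omega)^K$.

*Step 1: a nonnegative pair.* Index coordinates by $0,\dots,K-1$, and define

$$(Uy)_m=\sum_{k\le m}y_k,\qquad (Vy)_m=\sum_{k>m}y_k .$$

We have $V^K=0$ and $V^{K-1}\mathbf 1\ne0$. The vectors $(-\alpha V)^k\mathbf 1$, $0\le k<K$, therefore form a basis in which $-\alpha V$ is $B_0$. Since $U=-V+\mathbf 1\mathbf 1^\top$, the matrix of $\alpha U$ in this basis differs from $B_0$ only in its first row. That row is determined by $\det(I-\omega\alpha U)=(1-\alpha\omega)^K$, so the matrix is $B_1$. Hence $\varrho=\alpha\gamma_K$, where $\gamma_K$ is the joint spectral radius of $\{U,V\}$.

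We have $\operatorname{Re}a(\omega)>0$ for $\alpha|\omega|<\sin(\pi/2K)$, so Proposition 4.1(i) gives the stated upper bound. For $K=2$, Proposition 4.2 gives $\gamma_2=\max_kk^{1/(k+1)}=4^{1/5}$.

*Step 2: the alternating product.* Let $g=\tan(\pi/2K)$ and $\gamma=1/g$. Write $(1+ig)^m=c_m+is_m$ for $0\le m\le K$. Both sequences are nonnegative, with $c_0=1$, $s_0=c_K=0$, $s_K\ge1$, and $c_m>0$ for $m<K$. They satisfy

$$s_{m+1}-s_m=gc_m,\qquad c_m-c_{m+1}=gs_m,$$

so both are concave. Let $c$ and $s$ be the row vectors of their first $K$ terms. Telescoping gives

$$sU=\gamma c,\qquad cV=\gamma s,\qquad cU=\gamma(s_K\mathbf 1^\top-s),\qquad sV=\gamma(\mathbf 1^\top-c).\tag{3}$$

Thus $sUV=\gamma^2s$, which proves $\gamma_K\ge\gamma$. We now assume $K\ge6$ and prove the reverse inequality.

*Step 3: a numerical inequality.* For $K\ge6$ we have $g<0.268$ and $Kg<1.61$. By convexity of the tangent,

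$$\log s_K=K\int_0^{\pi/2K}\tan u\,du\le\pi g/4\le g-g^2/2\le\log(1+g).$$

In particular $s_K\le1+g$ and $s_K\le e^{\pi g/4}<1.24$, so $Kgs_K<2$.

Set $h_m=c_m+s_m-s_K$. This sequence is concave, with $h_1=1+g-s_K\ge0$ and $h_K=0$. Hence $h_m\ge0$ for $1\le m\le K$. Apply the identity

$$\sum_{m<K}(K-1-m)\xi^m=\frac{\xi^K-1-K(\xi-1)}{(\xi-1)^2}$$

with $\xi=1+ig$, and add its real and imaginary parts. This gives

$$\sum_{m<K}(K-1-m)h_m=\frac Kg-\frac{s_K-1}{g^2}-\frac{K(K-1)}2s_K\ge\frac{K-1}g\Big(1-\frac{Kgs_K}2\Big)>0 .$$

Call a vector $y\ge0$ *admissible* if $y_m\ge(1-\frac m{K-1})y_0$ for all $m$. We have shown that the row vector $h=(h_0,\dots,h_{K-1})$ satisfies $hy\ge0$ for every admissible $y$.

*Step 4: runs of equal factors.* By (3), $cU=\gamma(c-h)$. So $cUy\le\gamma\,cy$ for admissible $y$. Also $cU\le\gamma s_Kc$ entrywise, because $c_0-h_0=s_K$ and $h_m\ge0$ for $m\ge1$. For every $y\ge0$, the vector $Uy$ is nondecreasing and hence admissible. Using $sU=\gamma c$, we obtain for all $j\ge1$

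$$sU^jy\le\gamma^j\,cy\quad(y\text{ admissible}),\qquad sU^jy\le s_K\gamma^j\,cy\quad(y\ge0).\tag{4}$$

The concave sequence $c_m+s_m/s_K$ equals $1$ at $m=0$ and at $m=K$, so it is at least $1$ in between. By (3), $sV\le(\gamma/s_K)s$ entrywise. Therefore

$$cV^l\le\gamma^ls_K^{1-l}\,s\qquad(l\ge1).\tag{5}$$

Now let $y\ge0$ be nondecreasing. We claim that

$$sU^jV^ly\le\gamma^{j+l}\,sy\qquad(j,l\ge1).\tag{6}$$

For $l\ge2$, combine (5) with the second bound in (4). For $l=1$, the vector $Vy$ is admissible, because the averages of the tails of $y$ are nondecreasing. The first bound in (4) then gives (6).

*Step 5: conclusion.* Let $\Pi$ be any product of $t$ factors from $\{U,V\}$. The word $U\Pi UV$ splits into blocks $U^jV^l$, and each block preserves the cone of nonnegative nondecreasing vectors. Repeated use of (6) gives

$$\gamma\,c\,\Pi\,(UV\mathbf 1)=sU\Pi UV\mathbf 1\le\gamma^{t+3}\,s\mathbf 1 .$$

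The vectors $c$ and $UV\mathbf 1$ are strictly positive, and $\Pi$ is nonnegative. Every entry of $\Pi$ is therefore $O_K(\gamma^t)$, which proves $\gamma_K\le\gamma$. ∎
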